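# A Sharp Infinite-Width Analysis of the Adversarial Robustness of Jacobian-Regularised Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang (2024) identified the predictor that an infinitely wide multilayer perceptron (MLP) learns under Jacobian regularisation, subject to a rank assumption. We determine how robust this predictor is. Our data have one robust feature and $d$ non-robust ones, and the sample size is $N=d^q$. We first verify the rank assumption. We then show that the prediction ignores every non-robust feature and that the test gradient is polylogarithmic. The non-robust features are learnt nevertheless: they are stored in the derivative of the network normal to the data. As a result, the distance from a test point to the decision boundary is $d^{-\rho(q)+o(1)}$ for an explicit piecewise-linear function $\rho$. We prove the robustness guarantee for all $q$ and all label distributions, and a matching attack for all non-integer $q$ and generic single-index labels. The gain over standard training peaks at a factor $d^{1/4}$, and its exponent tends to zero as $q$ grows.

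## 1. Introduction

Jacobian regularisation penalises the input gradient of a network at the training points, in the hope of making the network stable around unseen points (Jakubovitz and Giryes, 2018; Hoffman et al., 2019). Whether it does so is debated. A small gradient can hide adversarial examples without removing them (Athalye et al., 2018), although there is empirical evidence that gradient penalties avoid this problem (Finlay and Oberman, 2019).

Kim and Yang (2024) made the question precise for wide networks. They introduced the Jacobian Neural Tangent Kernel (JNTK) and described the fully trained network as a kernel regressor $f_{\mathrm{ntk}}$, assuming that the JNTK Gram matrix has full rank. They studied that assumption and the robustness of $f_{\mathrm{ntk}}$ experimentally.

Our goal is to compute the robustness of $f_{\mathrm{ntk}}$ against worst-case perturbations. We use clustered data, where the cluster is a robust feature and the position within the cluster is a non-robust one.

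We show that, on the data, the regulariser works as intended. For every polynomial sample size, the prediction depends asymptotically on the cluster alone, and a first-order calculation suggests an adversarial radius of at least $1/\mathrm{polylog}(d)$. However, the part of the target that standard training would learn reappears in one component of the Jacobian.

We then compute the true radius. An attacker can step slightly off the data, which activates the hidden features, and move along those features at the same time. We prove that no attack has a better exponent. The resulting radius is polynomially larger than that of standard training and polynomially smaller than the first-order estimate. It approaches the standard radius $d^{-1/2}$ as the amount of data grows.

Section 2 describes the model. Section 3 characterises the predictor, and Section 4 gives its adversarial radius. Section 5 discusses related works. All proofs are in the appendices.

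## 2. Setup

We write $Z$ for a standard Gaussian variable and $h_n$ for the orthonormal Hermite polynomials. Limits are taken as $d\to\infty$. The constants $c,C>0$ depend on the fixed model parameters, but not on $d$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le C(\log d)^Cb$. The symbols $O_P$, $\tilde O_P$ and $o_P$ refer to the joint randomness of the training set and an independent test point.

We use the bias-free MLP of Kim and Yang, with $L$ hidden layers, activation $\phi$ and inputs in $\mathbb R^{d+1}$. Its limiting Neural Tangent Kernel (NTK) is
$$K=\sum_{l=0}^{L}\Sigma^{(l)}\prod_{u=l}^{L-1}\Gamma^{(u)}.$$
Here $\Sigma^{(0)}(x,x')=x\cdot x'$, and for a centred Gaussian process $g$ with kernel $\Sigma^{(l)}$,
$$\Sigma^{(l+1)}(x,x')=\mathbb E[\phi(g(x))\phi(g(x'))],\qquad \Gamma^{(l)}(x,x')=\mathbb E[\phi'(g(x))\phi'(g(x'))].$$
The JNTK is obtained from $K$ by taking values and first derivatives in each argument. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$.

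Jacobian-regularised training minimises $\sum_i\big((g(x_i)-y_i)^2+\lambda|\nabla g(x_i)|^2\big)$ over networks $g$. The weight $\lambda>0$ cancels from the limiting predictor in Theorem 4.6 of Kim and Yang, which equals
$$f_{\mathrm{ntk}}=\operatorname{argmin}\{\|g\|_{\mathcal H}: g(x_i)=y_i,\ \nabla g(x_i)=0\text{ for all }i\le N\}.\tag{1}$$
This is the function that we study. Standard training gives the predictor $f_{\mathrm{std}}$, defined in the same way without the gradient constraints.

**Assumption 2.1 (Network Assumption).**

1. $L\ge2$, the activation $\phi$ is smooth with bounded derivatives of every positive order, and $\mathbb E\phi(Z)^2=1$.
2. Put $\chi=\mathbb E[Z\phi(Z)\phi'(Z)]$. There is no $\zeta\in\mathbb R$ such that $\mathbb E[\phi''(Z)h_n(Z)]=\zeta(n-\chi)\mathbb E[\phi(Z)h_n(Z)]$ for all $n\ge1$ with $\mathbb E[\phi(Z)h_n(Z)]\ne0$.

The second condition is a non-degeneracy condition, which excludes affine activations in particular. Both activations in the experiments of Kim and Yang, normalised GeLU and erf, satisfy it (Remark B.3).

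We use the coordinates
$$x(z,\xi)=r(\cos\theta,\ \xi\sin\theta),\qquad z=(r,\theta),\quad \xi\in\mathbb S^{d-1}.$$

**Assumption 2.2 (Dataset Assumption).** Fix $q>0$, distinct angles $\theta_1,\dots,\theta_M\in(0,\pi/2)$ and probabilities $\pi_1,\dots,\pi_M>0$. Put $z_s=(1,\theta_s)$. An input is $x=x(z_s,\xi)$, where the cluster $s$ has law $\pi$ and $\xi$ is uniform and independent of $s$. Its label $y\in[-1,1]$ has an arbitrary conditional law. The training set consists of $N=\lceil d^q\rceil$ independent examples.

Both assumptions are in force throughout. Changing the cluster takes a perturbation of constant size. In contrast, by isoperimetry, a classifier that splits a cluster into two parts of non-vanishing mass is fooled by perturbations of size $O_P(d^{-1/2})$.

Let $f^*_s(\xi)=\mathbb E[y\mid s,\xi]$. We write $f^*_{s,j}$ for its projection onto the spherical harmonics of degree $j$. Thus $m_s:=f^*_{s,0}$ is the mean label of cluster $s$. The test point is always $x=x(z_s,\xi)$.

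## 3. The Predictor Learnt by Robust Training

We first verify the rank assumption (Assumption 4.4 of Kim and Yang), with a dimension-free constant.

**Theorem 3.1 (Full Rank of the JNTK).** For large $d$, with probability at least $1-e^{-c\log^2d}$, the smallest eigenvalue of the JNTK Gram matrix is at least $c$.

Next, we show that the regulariser removes the non-robust features from the prediction.

**Theorem 3.2 (Prediction on the Data).** For every $q>0$,
$$f_{\mathrm{ntk}}(x)=m_s+\tilde O_P(N^{-1/2}+d^{-1/2}),\qquad |\nabla f_{\mathrm{ntk}}(x)|=\tilde O_P(1).$$

The removed features survive in the Jacobian. Write $K(x,x')=\sum_nK_n(x\cdot x')^n$ on the unit sphere.

**Theorem 3.3 (Non-Robust Features in the Jacobian).** Suppose that $q$ is not an integer, and let $\ell=\lfloor q\rfloor$. Then
$$\partial_\theta f_{\mathrm{ntk}}(x)=-\gamma_s\sum_{j=1}^{\ell}f^*_{s,j}(\xi)+o_P(1),$$
where
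$$\gamma_s=\frac{\Phi'(\theta_s)}{2\Phi(\theta_s)}>0,\qquad \Phi(\theta)=\sum_nK_n\,\mathbb P\big(\mathrm{Binomial}(n,\sin^2\theta)\ge\ell+2\big).$$

Standard training gives $f_{\mathrm{std}}(x)=m_s+\sum_{j=1}^\ell f^*_{s,j}(\xi)+o_P(1)$ (Appendix H). Hence
$$f_{\mathrm{std}}(x)=f_{\mathrm{ntk}}(x)-\gamma_s^{-1}\partial_\theta f_{\mathrm{ntk}}(x)+o_P(1).$$
The unregularised predictor can therefore be read off from the regularised one, even though $\partial_\theta f_{\mathrm{ntk}}$ vanishes at every training point.

The intuition is as follows. The network fits each residual with a narrow spike, and the cheapest spike has a non-zero slope in the direction $\theta$. The smooth part of the network cancels these slopes. In doing so, it regresses on the labels.

## 4. Adversarial Radius

The *adversarial radius* of a function $g$ at $x$ is
$$R(g,x)=\inf\{|x'-x|: g(x')g(x)\le0\}.$$
Define
$$\rho(q)=\frac q4\quad(q\le1),\qquad\qquad \rho(q)=\max_{j\in\mathbb N}\frac{\min(j,\,2q-j)}{2j+2}\quad(q\ge1).\tag{2}$$
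This function is continuous and non-decreasing, and it tends to $1/2$.

**Theorem 4.1 (Robustness Guarantee).** For every $q>0$, every $\epsilon>0$ and every label distribution,
$$\sup_{|x'-x|\le d^{-\rho(q)-\epsilon}}|f_{\mathrm{ntk}}(x')-m_s|=o_P(1).$$

The exponent is attained even when the label depends on only one non-robust feature.

**Assumption 4.2 (Single-Index Labels).** The labels are $\pm1$, and $f^*_s(\xi)=\eta_s(\sqrt d\,w\cdot\xi)$ for a unit vector $w$ and fixed measurable functions $\eta_s:\mathbb R\to[-1,1]$. The Hermite coefficients $\hat\eta_{s,j}=\mathbb E[\eta_s(Z)h_j(Z)]$ satisfy $0<|\hat\eta_{s,0}|<1$.

For non-integer $q>1$, let $j_*$ be the largest maximiser in (2). With $\ell=\lfloor q\rfloor$, it equals $\ell$ if $q<\ell+1-\frac1{2\ell+2}$, and $\ell+1$ otherwise.

**Theorem 4.3 (Sharp Adversarial Radius).** Suppose that Assumption 4.2 holds and $q$ is not an integer. If $q>1$, suppose also that $(\hat\eta_{s,j_*})_{s\le M}$ avoids a union of $M$ proper linear subspaces of $\mathbb R^M$, which are specified in Appendix G and do not depend on $d$ or on the labels. Then
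$$R(f_{\mathrm{ntk}},x)=d^{-\rho(q)+o_P(1)}.$$
For $q>1$, the attack does not depend on the training set. When $j_*=\ell$, the condition is simply that $\hat\eta_{s,\ell}\ne0$ for all $s$, and the attack can be kept on the unit sphere.

By Theorem 3.2, the first-order estimate $|f_{\mathrm{ntk}}(x)|/|\nabla f_{\mathrm{ntk}}(x)|$ of this radius is at least $1/\mathrm{polylog}(d)$ with probability tending to one. It is thus wrong by a polynomial factor. The next theorem gives the baseline.

**Theorem 4.4 (Standard Training).** Suppose that Assumption 4.2 holds and $q$ is not an integer. If $q>1$, suppose that each polynomial $\sum_{j\le q}\hat\eta_{s,j}h_j$ takes both signs. Then $R(f_{\mathrm{std}},x)=d^{-\min(q,1)/2+o_P(1)}$.

The table compares the two radii, up to factors $d^{o(1)}$.

| $N=d^q$ | Standard | Jacobian-regularised |
|---|---|---|
| $0<q<1$ | $N^{-1/2}$ | $N^{-1/4}$ |
| $1<q\le7/4$ | $d^{-1/2}$ | $d^{-1/4}$ |
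| $7/4\le q<2$ | $d^{-1/2}$ | $d^{-(q-1)/3}$ |
| $2<q\le17/6$ | $d^{-1/2}$ | $d^{-1/3}$ |
| $\ell<q\le\ell+1-\frac1{2\ell+2}$, $\ell\ge1$ | $d^{-1/2}$ | $d^{-1/2+1/(2\ell+2)}$ |

Theorem 3.3 suggests where (2) comes from. A step of size $b$ along $w$ raises the feature of degree $j$ to size $(\sqrt d\,b)^j$. The network has learnt a fraction $\min(1,N/d^j)$ of this feature, and a normal step of size $b$ passes it to the output with a factor $b$. The radius is the smallest $b$ at which one of these products reaches one. For $q<1$, memorised label noise dominates instead.

The main difficulty is to exclude attacks that exploit the particular training set. We do so by applying Pisier's inequality to the $\mathcal H$-valued random variable $f_{\mathrm{ntk}}$. This bounds the Hessian of its fluctuation by $\tilde O_P(\sqrt d)$, uniformly near the sphere and for every polynomial $N$.

## 5. Related Works and Conclusion

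The closest work is that of Kim and Yang (2024), which supplies (1). Zhang and Li (2023) obtain zero-gradient kernel interpolants as limits of noise augmentation and adversarial training, and show that their Lipschitz constants can exceed those of ordinary interpolants. For training with derivative data, Cocola and Hand (2020) prove convergence. Fisher et al. (2025) give replica predictions of the test error for finitely many gradient projections in the proportional regime. The robustness of kernel predictors without a gradient penalty is studied by Tsilivis and Kempe (2022), Bombari et al. (2023), Hao and Zhang (2024) and Hou (2026). We know of no earlier work that determines the adversarial radius of (1).

Our data model follows the distinction between robust and non-robust features of Tsipras et al. (2019) and Ilyas et al. (2019), and the spherical geometry of Gilmer et al. (2018). Melamed et al. (2023) analyse attacks normal to the data for unregularised networks. The fact that the high-degree part of a kernel acts as a ridge on the low-degree part is due to Ghorbani et al. (2021), who also proved the polynomial approximation of $f_{\mathrm{std}}$ for uniform data. Bounding a Gram matrix through one high-degree term follows Nguyen et al. (2021).

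We showed that Jacobian regularisation gives a polynomial gain in robustness, and that the gain fades with more data because the network keeps learning non-robust features in its normal derivative. Our results concern infinite width, training to convergence without weight decay, and clusters that are exact spheres. At integer $q$ we prove the guarantee but not its sharpness.

## References

- Athalye, A., Carlini, N., and Wagner, D. (2018). Obfuscated gradients give a false sense of security. *ICML*.
- Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 89.
- Bombari, S., Kiyani, S., and Mondelli, M. (2023). Beyond the universal law of robustness. arXiv:2302.01629.
- Cocola, J. and Hand, P. (2020). Global convergence of Sobolev training for overparameterized neural networks. arXiv:2006.07928.
- Finlay, C. and Oberman, A. (2019). Scaleable input gradient regularization for adversarial robustness. arXiv:1905.11468.
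- Fisher, K., Li, M., Marzouk, Y., and Schorlepp, T. (2025). Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49.
- Gilmer, J. et al. (2018). Adversarial spheres. arXiv:1801.02774.
- Hao, Y. and Zhang, T. (2024). The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236.
- Hoffman, J., Roberts, D., and Yaida, S. (2019). Robust learning with Jacobian regularization. arXiv:1908.02729.
- Hou, Y. (2026). Adversarial robustness of NTK neural networks. arXiv:2604.25965.
- Ilyas, A. et al. (2019). Adversarial examples are not bugs, they are features. *NeurIPS*.
- Jakubovitz, D. and Giryes, R. (2018). Improving DNN robustness to adversarial attacks using Jacobian regularization. *ECCV*.
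- Kim, T. and Yang, H. (2024). An infinite-width analysis on the Jacobian-regularised training of a neural network. *ICML*. arXiv:2312.03386.
- Melamed, O., Yehudai, G., and Vardi, G. (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127.
- Nguyen, Q., Mondelli, M., and Montúfar, G. (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.
- Tsilivis, N. and Kempe, J. (2022). What can the neural tangent kernel tell us about adversarial robustness? *NeurIPS*.
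- Tsipras, D. et al. (2019). Robustness may be at odds with accuracy. *ICLR*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, T. and Li, K. (2023). Understanding overfitting in adversarial training via kernel regression. arXiv:2304.06326.

## A. Review of Probabilistic Tools

**Bernstein's inequality** (Minsker, 2017; Tropp, 2015, Chapter 7). Let $X_i$ be independent centred self-adjoint operators with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+b/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le C\,\frac{\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**Hypercontractivity** (Beckner, 1992). A polynomial $g$ of degree at most $p$ on $\mathbb S^{d-1}$ satisfies $\|g\|_{L^t}\le C_pt^{p/2}\|g\|_{L^2}$ for $t\ge2$.

**Efron–Stein inequality.** Let $F$ be a Hilbert-valued function of independent variables, and let $F_i$ not depend on the $i$-th variable. Then $\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2$.

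**Pisier's inequality** (Pisier, 1986). Let $F$ map $\{\pm1\}^N$ to a seminormed space. Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors, and let $\varepsilon^i$ be $\varepsilon$ with its $i$-th sign flipped. Then
$$\mathbb E\|F(\varepsilon)-\mathbb EF\|\le C\log N\ \mathbb E\Big\|\sum_i\varepsilon_i'\big(F(\varepsilon)-F(\varepsilon^i)\big)\Big\|.$$

**Dudley's bound** (Vershynin, 2018, Chapter 8). Let $\Psi\subset\mathcal H$ have norms at most $C$ and be a $C$-Lipschitz image of a subset of the ball of radius $C$ in $\mathbb R^n$. If $\sum_i\langle h,\Delta_i\rangle^2\le\sigma^2\|h\|^2$ for all $h\in\mathcal H$, then $\mathbb E\sup_{\psi\in\Psi}|\sum_i\varepsilon_i\langle\psi,\Delta_i\rangle|\le C'\sigma\sqrt n$.

## B. Structure of the Kernel

Call a kernel *regular* if it has the form
$$\sum_{n\ge0}\langle e_n(r),e_n(r')\rangle\,\Big(\frac{x\cdot x'}{rr'}\Big)^n,\qquad r=|x|,\quad r'=|x'|,$$
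with the following properties. The $e_n$ are smooth Hilbert-valued curves that do not depend on $d$. Each derivative of $e_n$, including the zeroth, decays faster than any power of $n$, locally uniformly in $r>0$.

**Lemma B.1.** The kernels $\Sigma^{(l)}$, $\Gamma^{(l)}$ and $K$ are regular. For $g\in\mathcal H$, unit vectors $v_i$ and $1/2\le|x|\le2$,
$$|\partial_{v_1}\cdots\partial_{v_a}g(x)|\le C\|g\|,\qquad 0\le a\le3.\tag{3}$$

*Proof.* The kernel $\Sigma^{(0)}$ is regular, and so are sums and products of regular kernels. Let $\Sigma$ be regular with $\sigma(r)^2=\Sigma(x,x)>0$, and put $\hat\Sigma=\Sigma/(\sigma(r)\sigma(r'))$. For $\psi\in\{\phi,\phi'\}$, Mehler's formula gives the next kernel as
$$\sum_ma_m(\sigma(r))\,a_m(\sigma(r'))\,\hat\Sigma^m,\qquad a_m(\sigma)=\mathbb E[\psi(\sigma Z)h_m(Z)].$$
By Gaussian integration by parts, $a_m$ and its derivatives decay faster than any power of $m$, locally uniformly. The feature map of $\hat\Sigma$ has unit norm. So, by the Leibniz rule, each quantity $\sum_nn^{p}\|e_n^{(a)}(r)\|^2$ for $\hat\Sigma^m$ grows at most polynomially in $m$. The next kernel is therefore regular, and its diagonal is positive.

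Finally, the derivatives of order at most three of $(x/|x|)^{\otimes n}$ along unit vectors have norm at most $C(1+n)^3$. This gives (3). ∎

With $t=\xi\cdot\xi'$, the binomial theorem gives $K=\sum_j\kappa_j(z,z')t^j$, where
$$\kappa_j(z,z')=\sum_{n\ge j}\binom nj\langle e_n(r),e_n(r')\rangle\,\psi_{nj}(\theta)\psi_{nj}(\theta'),\qquad\psi_{nj}=\cos^{n-j}\sin^j.$$
The *jet matrix* of a kernel in $z$ is the $3M\times3M$ matrix obtained by applying $(1,\partial_r,\partial_\theta)$ to each argument at $z_1,\dots,z_M$.

**Lemma B.2.** The jet matrix $\Lambda_j^\infty$ of $\kappa_j$ is positive definite for every $j$.

*Proof.* We first show that $e_n(1)$ and $e_n'(1)$ are linearly independent for infinitely many $n$. The kernel $K$ has a summand that is the product of $\Sigma^{(2)}$ and a regular kernel with positive diagonal. Independence survives tensoring with a curve that is non-zero at $r=1$, and it survives direct sums. So it suffices to treat $\Sigma^{(2)}$.

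Take $\psi=\phi$ and $\sigma(r)^2=\mathbb E\phi(rZ)^2$, so that $\sigma(1)=1$ and $\sigma'(1)=\chi$. The set $\mathcal I=\{n\ge1:a_n(1)\ne0\}$ is infinite, because $\phi$ is Lipschitz and not affine. For $n\in\mathcal I$, integration by parts gives
$$\frac{a_n'(1)}{a_n(1)}=n+\tau_n,\qquad\tau_n=\frac{\mathbb E[\phi''(Z)h_n(Z)]}{\mathbb E[\phi(Z)h_n(Z)]}.$$
For $m,n\in\mathcal I$, the curve $e_{mn}$ of $\Sigma^{(2)}$ has the scalar component $a_m(\sigma(r))\sigma(r)^{-m}a_n(r)^m$. Its logarithmic derivative at $1$ is $\chi\tau_m+m\tau_n+mn$. The curve also has the component with $m$ and $n$ exchanged. If $e_{mn}(1)$ and $e'_{mn}(1)$ are dependent, the two logarithmic derivatives agree, that is,
$$\tau_n(m-\chi)=\tau_m(n-\chi).$$
If dependence held in all large degrees, fixing one large $m\in\mathcal I$ would give $\tau_n=\zeta(n-\chi)$ for all $n\in\mathcal I$. This contradicts Assumption 2.1.

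Now let $(\alpha_s,\beta_s,\omega_s)_s$ be a null vector of $\Lambda_j^\infty$. For infinitely many $n$, we then have
$$\sum_s\beta_s\psi_{nj}(\theta_s)=0,\qquad\sum_s\psi_{nj}(\theta_s)\big[\alpha_s+\omega_s(j\cot\theta_s-(n-j)\tan\theta_s)\big]=0.$$
The $2M$ sequences $\cos^n\theta_s$ and $n\cos^n\theta_s$ have distinct orders of growth. Hence the vector is zero. ∎

**Remark B.3.** For erf, the identity $\phi''(u)=-2u\phi'(u)$ gives $\tau_n=-2n/3$, while $\chi>0$. So Assumption 2.1 holds.

For GeLU, let $F$ be the Gaussian distribution function. Then $1\in\mathcal I$ and $\tau_1=0$. Also, $\chi-1$ is a positive multiple of $\mathbb E[Z^3F(Z)F'(Z)]>0$. This forces $\zeta=0$. But $\phi''(u)\propto(2-u^2)F'(u)$ gives $2\in\mathcal I$ and $\tau_2\ne0$. So the assumption holds here too.

**Harmonic decomposition.** Let $V_j$ be the space of spherical harmonics of degree $j$ in $\xi$. Its dimension $B_j\sim d^j/j!$ is increasing in $j$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$, so that $B_jQ_j(\xi\cdot\xi')$ is the kernel of the projection onto $V_j$.

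The monomial $t^i$ is a convex combination of $Q_0,\dots,Q_i$, and the weight of $Q_i$ tends to one. Thus
$$K=\sum_jk_j(z,z')Q_j(\xi\cdot\xi').$$
By dominated convergence, the jet matrix $\Lambda_j$ of $k_j$ tends to $\Lambda_j^\infty$, and the tail sums of these matrices converge too. In particular, $cI\preceq\Lambda_j\preceq CI$ for each fixed $j$. We write $\mathcal H=\bigoplus_j\mathcal H_j$ and $g=\sum_jg_j$ for the corresponding orthogonal decomposition.

For $x$ in cluster $s$, define
$$D_xg=(g,\partial_rg,\partial_\theta g)(x),\qquad J_xg=\big(D_xg,\ \nabla_\xi g(x)/\sin\theta_s\big),\qquad A=\mathbb E[J_x^*J_x].$$
Thus $J_xg$ lists the value and the gradient of $g$ in an orthonormal frame. The superscripts $0$, $\nu$ and $\flat$ select the value entry, the two normal entries $(\partial_r,\partial_\theta)$, and all three of these entries. We write $e$ for the basis vector of the value entry. By (3), $\|J_x\|\le C$, $\|J_x\|_{\rm HS}^2\le Cd$ and $\|D_x\|_{\rm HS}^2\le C$.

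Let $\mathcal D_x$ be a differential operator at $x$ that is equivariant under rotations of $\xi$, such as $D_x$ or $J_x$. Then $\mathbb E[\mathcal D_x^*\mathcal D_x]$ commutes with $O(d)$. So it preserves each $\mathcal H_j$, and its eigenvalues there have multiplicity at least $B_j$. Comparing with its trace gives
$$\mathbb E_x|\mathcal D_xg|^2=\sum_j\mathbb E_x|\mathcal D_xg_j|^2\le\mathbb E_x\|\mathcal D_x\|_{\rm HS}^2\sum_j\frac{\|g_j\|^2}{B_j}.\tag{4}$$
The Poincaré inequality on the sphere gives
$$\sum_{j\ge1}\mathbb E_x\,g_j(x)^2\le\frac Cd\langle g,Ag\rangle.\tag{5}$$

## C. Proof of Theorem 3.1

Put $J_i=J_{x_i}$, $S=(J_i)_i$ and $G=SS^*$. The matrix $G$ is orthogonally similar to the JNTK Gram matrix. Call a sample of size $n\in\{N-1,N\}$ *good* if
$$G\succeq c_0I,\qquad nA\preceq2S^*S+(\log^2d)I,\qquad S^*S\preceq2nA+(\log^2d)I.\tag{6}$$
The following lemma contains Theorem 3.1.

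**Lemma C.1.** For some $c_0>0$, a sample is good with probability at least $1-e^{-c\log^2d}$.

*Proof.* Fix an integer $p>2q+2$. The matrix $G$ dominates the analogous matrix of the kernel $\kappa_p(z,z')t^p$. The diagonal blocks of that matrix are
$$\operatorname{diag}\Big((\Lambda_p^\infty)_{ss},\ \frac{p\,\kappa_p(z_s,z_s)}{\sin^2\theta_s}I\Big)\succeq cI.$$
Its off-diagonal blocks have norm at most $C|\xi_i\cdot\xi_k|^{p-2}$. With the required probability, $|\xi_i\cdot\xi_k|\le d^{-1/2}\log d$ for all $i\ne k$. These norms then sum to $o(1)$ in each block row, which proves the first inequality.

For the other two, let $W=nA+(\log^2d)I$. Apply Bernstein's inequality to $X_i=W^{-1/2}(J_i^*J_i-A)W^{-1/2}$, with $b=C/\log^2d$ and $V=b\,nAW^{-1}$. Since $\|A\|\ge c$ and $\operatorname{tr}A\le Cd$, we have $\operatorname{tr}V/\|V\|\le Cnd$. Hence $\|\sum_iX_i\|\le1/2$ with the required probability, and both inequalities follow. ∎

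From now on, write
$$f=f_{\mathrm{ntk}}=\sum_iJ_i^*c_i,\qquad(c_i)_i=G^{-1}(y_ie)_i.$$
We redefine $f$ and the $c_i$ to be zero when the sample is not good. Goodness depends only on the inputs and is invariant under rotations and permutations. We now always have $\|f\|^2+\sum_i|c_i|^2\le CN$. All the quantities below are therefore polynomially bounded, and we omit from expectations the contribution of events of probability $O(d^{-a})$ for a large constant $a$.

Let $P$ be the orthogonal projection onto $\ker S$. On a good sample, (6) and $|Sf|^2\le N$ give
$$\langle f,Af\rangle\lesssim1,\qquad PAP\preceq\frac{\log^2d}{N}P.\tag{7}$$
Let $f_{-i}$ and $P_i$ be the same objects for the sample without example $i$.

**Lemma C.2.** When the full sample and the sample without example $i$ are good,
$$f-f_{-i}=P_iJ_i^*c_i,\qquad(J_iP_iJ_i^*)\,c_i=y_ie-J_if_{-i}.\tag{8}$$
For each fixed $a$, we have $|c_i|\lesssim1$ with probability $1-O(d^{-a})$.

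*Proof.* The function $(I-P_i)f$ satisfies the remaining constraints and is orthogonal to their null space, so it equals $f_{-i}$. Also, $P_iJ_k^*=0$ for $k\ne i$. This gives the first identity. Applying $J_i$ gives the second.

The matrix $J_iP_iJ_i^*$ is a Schur complement of $G$, so $|c_i|\le C(1+|J_if_{-i}|)$. The function $f_{-i}$ is independent of $x_i$. Choose a constant $p$ with $Nd/B_{p+1}\le d^{-a}$. By (4) and Markov's inequality, the degrees above $p$ contribute at most one to $|J_if_{-i}|$, with probability $1-O(d^{-a})$. The other degrees contribute a vector of polynomials in $\xi_i$ of bounded degree, whose mean square is $\tilde O(1)$ by (7). Hypercontractivity with $t=a\log d$, Minkowski's inequality and Markov's inequality complete the proof. ∎

## D. Fluctuations of the Predictor

Let $\bar f=\mathbb Ef$. Let $T_j$ be the restriction of $\mathbb E[D_x^*D_x]$ to degrees at most $j$, extended by zero. Then $T_j\preceq A$ and $\operatorname{rank}T_j\le Cd^j$. So (7) gives
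$$\operatorname{tr}(PT_j)\lesssim d^j/N.\tag{9}$$

**Lemma D.1.**

(a) For fixed $j$, we have $\mathbb E\langle f-\bar f,T_j(f-\bar f)\rangle\lesssim d^j/N$.

(b) For deterministic $\psi\in\mathcal H$, we have $\mathbb E|\langle\psi,f-\bar f\rangle|\lesssim\|\psi\|$. Moreover,
$$\mathbb E\sup_{3/4\le|x'|\le5/4}\Big(|\nabla(f-\bar f)(x')|+\|\nabla^2(f-\bar f)(x')\|_{\rm op}\Big)\lesssim\sqrt d.$$

*Proof.* (a) By the Efron–Stein inequality, Lemma C.2, (7) and (9), the left side is at most
$$N\,\mathbb E\|T_j^{1/2}P_1J_1^*c_1\|^2\lesssim N\,\mathbb E\operatorname{tr}(T_jP_1AP_1)\lesssim\mathbb E\operatorname{tr}(T_jP_1)\lesssim d^j/N.$$

(b) Take an independent copy of the sample. Let $f^{(i)}$ be the predictor after example $i$ is replaced by its copy, and put $\Delta_i=f-f^{(i)}$. Condition on both samples, and apply Pisier's inequality to the signs that choose between each example and its copy. By Jensen's inequality and exchangeability, every continuous seminorm on $\mathcal H$ satisfies
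$$\mathbb E\|f-\bar f\|_*\le C\log N\ \mathbb E\Big\|\sum_i\varepsilon_i\Delta_i\Big\|_*.\tag{10}$$

We claim that, outside a negligible event,
$$\sum_i\langle h,\Delta_i\rangle^2\lesssim\|h\|^2\quad\text{for all }h\in\mathcal H.\tag{11}$$
Let $J_i'$ and $c_i'$ belong to the replacement example in $f^{(i)}$. We may assume that all the samples involved are good and that $|c_i|,|c_i'|\lesssim1$ for all $i$. By (8),
$$\langle h,\Delta_i\rangle=c_i\cdot J_iP_ih-c_i'\cdot J_i'P_ih.$$
Write $h=Ph+\sum_kJ_k^*\beta_k$, where $\sum_k|\beta_k|^2\le\|h\|^2/c_0$. Then $P_ih=Ph+P_iJ_i^*\beta_i$ and $J_iPh=0$. Therefore
$$\sum_i\langle h,\Delta_i\rangle^2\lesssim\sum_i|\beta_i|^2+\sum_i|J_i'Ph|^2.$$
By (6) for the copy, the last sum is at most $2N\langle Ph,APh\rangle+\log^2d\,\|h\|^2$. Now (7) proves (11).

The first assertion follows from (10) and (11). For the second, use Dudley's bound as well. By (3), the representers of $g\mapsto\partial_vg(x')$ and $g\mapsto\partial_v^2g(x')$ are bounded and Lipschitz in $(x',v)\in\mathbb R^{2d+2}$, for unit $v$. ∎

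## E. Proofs of Theorems 3.2 and 3.3

### E.1. Proof of Theorem 3.2

Since $\Lambda_0\succeq cI$, there is $g\in\mathcal H_0$ with $\|g\|\le C$ and $J_xg=m_se$ on every cluster $s$. By linearity in the labels, $f=g-Pg+f'$ on good samples, where $f'$ is the predictor for the labels $y_i-m_{s_i}$. By (7), $\langle Pg,APg\rangle\lesssim1/N$.

The degree-zero part of $f'$ is $\sum_i(y_i-m_{s_i})\varphi_i$. Each $\varphi_i\in\mathcal H_0$ depends only on the inputs and is unchanged when they are rotated together. So $\mathbb E[\varphi_i\mid x_i,y_i]$ depends only on $s_i$, and $\mathbb Ef'_0=0$. Combining this with Lemma D.1(a) for $j=0$ gives
$$\mathbb E|D_xf_0-m_se|^2\lesssim1/N.\tag{12}$$
The theorem follows from (12), (5) and (7). ∎

### E.2. Coefficients of the interpolant

In this subsection, $\ell<q<\ell+1$. Put
$$\delta^2=d^\ell/N+N/d^{\ell+1}.$$
Then $d^{-1/4}\le\delta\le Cd^{-c}$.

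Split $\mathcal H_{\ell+1}=\mathcal H'\oplus\mathcal H''$ orthogonally, where $\mathcal H''$ consists of the functions that vanish on every cluster. Let $\Pi$ be the projection onto $\mathcal H''\oplus\bigoplus_{j\ge\ell+2}\mathcal H_j$. Define
$$\Xi_j=\Lambda_j^{\nu\nu}-\Lambda_j^{\nu0}(\Lambda_j^{00})^{-1}\Lambda_j^{0\nu},$$
and, for $x$ in cluster $s$,
$$\Omega_s=D_x\Pi D_x^*=\sum_{j\ge\ell+2}(\Lambda_j)_{ss}+\operatorname{diag}\big(0,(\Xi_{\ell+1})_{ss}\big).$$
These matrices have positive definite limits. Since $\sum_{j\ge\ell+2}\kappa_j((1,\theta),(1,\theta))=\Phi(\theta)$,
$$\Omega_s^{\theta0}/\Omega_s^{00}\to\gamma_s.\tag{13}$$
This limit is positive, because binomial tails increase strictly with the success probability and infinitely many $K_n$ are positive.

**Lemma E.1.** With $s=s_1$ and with the error measured in $L^2$,
$$c_1^\flat=\Omega_s^{-1}\big(y_1e-D_{x_1}f_{-1}\big)+\tilde O(\delta).\tag{14}$$

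*Proof.* We show that on every good sample,
$$\mathbb E_x\|(P-\Pi)D_x^*\|_{\rm HS}^2\lesssim\delta^2.\tag{15}$$
Use the identity $P-\Pi=P(I-\Pi)-(I-P)\Pi$.

In the first term, the degrees at most $\ell$ contribute $\operatorname{tr}(PT_\ell)\lesssim d^\ell/N$. The space $\mathcal H'$ contributes $\operatorname{tr}(PT')$, where $T'$ is the compression of $\mathbb E[D_x^*D_x]$ to $\mathcal H'$. On $\mathcal H'$, the normal derivatives at the clusters are obtained from the values by the bounded matrix $\Lambda_{\ell+1}^{\nu0}(\Lambda_{\ell+1}^{00})^{-1}$. So (5) gives $T'\preceq CA/d$. Since $\operatorname{rank}T'\le Cd^{\ell+1}$, (7) gives $\operatorname{tr}(PT')\lesssim d^\ell/N$.

In the second term, use
$$\|(I-P)\Pi D_x^*\|_{\rm HS}^2\le c_0^{-1}\sum_i\|D_x\Pi J_i^*\|_{\rm HS}^2.$$
By (4), the degrees at least $\ell+2$ contribute at most $Cd/B_{\ell+2}$ to the mean of each summand. Functions in $\mathcal H''$ have zero tangential gradient on the clusters, so only three entries of $J_i$ act on them. They contribute at most $C/B_{\ell+1}$. The total is $O(N/d^{\ell+1})$, which proves (15).

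By invariance under the rotations that fix $\xi$, the tangential rows of $J_x\Pi D_x^*$ vanish. So (15), applied to the sample without example $1$, shows that the first three rows of $J_1P_1J_1^*$ are $(\Omega_s,0)+\tilde O(\delta)$ in $L^2$. Substitute this into (8) and use $|c_1|\lesssim1$. ∎

### E.3. Harmonic components of the predictor

This subsection applies to every $q>0$. Let $U_j(\xi)=(D_{x(z_s,\xi)}f_j)_s\in\mathbb R^{3M}$. Its entries belong to $V_j$. Let $\mathbf k_j(z)\in\mathbb R^{3M}$ list the values and normal derivatives of $k_j(z,\cdot)$ at $z_1,\dots,z_M$. Projecting $f=\sum_iJ_i^*c_i$ onto $\mathcal H_j$ gives
$$f_j(z,\xi)=\mathbf k_j(z)^\top v_j(\xi),\qquad U_j=\Lambda_jv_j,\qquad v^\nu_{j,s}(\xi)=\sum_{i:s_i=s}c_i^\nu\,Q_j(\xi_i\cdot\xi).\tag{16}$$
The tangential entries of the $c_i$ enter only $v_j^0$. Eliminating $v_j^0$ yields
$$U_j^\nu=\Xi_jv_j^\nu+\Lambda_j^{\nu0}(\Lambda_j^{00})^{-1}U_j^0.\tag{17}$$

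Let $\bar U_j$ and $\bar v_j$ be the expectations over the sample, and put $\bar c_s(\xi)=\mathbb E[c_1\mid x_1=x(z_s,\xi)]$. By exchangeability, $\|\bar c_s\|_{L^2}\le C$. Moreover,
$$\bar v_{j,s}^\nu=\frac{N\pi_s}{B_j}(\bar c_s^\nu)_j.\tag{18}$$
By (7) and (5), for $j\ge1$,
$$\|U_j\|_{L^2}\lesssim1,\qquad\|U_j^0\|_{L^2}\lesssim d^{-1/2}.\tag{19}$$
The same bounds hold for $\bar U_j$.

### E.4. Proof of Theorem 3.3

By (7) and (8), $\mathbb E\langle f-f_{-1},A(f-f_{-1})\rangle\lesssim1/N$. Take the conditional expectation of (14) given $x_1$ and project onto $V_j$. In $L^2$, this gives
$$(\bar c_s^\flat)_j=\Omega_s^{-1}\big(f^*_{s,j}e-\bar U_{j,s}\big)+\tilde O(\delta).\tag{20}$$

Let $1\le j\le\ell$. By (16), (18) and (19), $(\bar c_s^\nu)_j=\tilde O(B_j/N)=\tilde O(\delta)$. So $f^*_{s,j}e-\bar U_{j,s}$ is a multiple of $\Omega_se$, up to $\tilde O(\delta)$. Since $\bar U^0_{j,s}=\tilde O(\delta)$, the value entry determines the multiple, and
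$$\bar U^\nu_{j,s}=-\frac{\Omega_s^{\nu0}}{\Omega_s^{00}}\,f^*_{s,j}+\tilde O(\delta).\tag{21}$$

By Lemma D.1(a), the fluctuation of $D_xf$ in degrees at most $\ell$ is $\tilde O_P(\delta)$. By (4), the degrees above $\ell$ contribute mean square at most $C\|f\|^2/B_{\ell+1}=O(\delta^2)$. Together with (12) and (13), this proves the theorem. ∎

## F. Proof of Theorem 4.1

Let $b=d^{-\rho(q)-\epsilon}$. We may assume that $\epsilon$ is small, so that $\sqrt d\,b\ge1$. By Theorem 3.2, it suffices to bound the oscillation of $f$ on the ball of radius $b$ around $x$.

If $q<1$, then by (3) and Taylor's theorem this oscillation is at most $C(b|\nabla f(x)|+b^2\sqrt N)=o_P(1)$.

Now let $q\ge1$, so that $\rho(q)\ge1/4$. By (7), $|\nabla(f-\bar f)(x)|=\tilde O_P(1)$. By Lemma D.1(b), the oscillation of $f-\bar f$ is therefore $\tilde O_P(b+b^2\sqrt d)=o_P(1)$. It remains to treat $\bar f$.

We have $\langle\bar f,g\rangle=N\,\mathbb E[c_1\cdot J_1g]$ and $\mathbb E|c_1|^2\le C$. So (4) gives
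$$\Big\|\sum_{i\ge j}\bar f_i\Big\|\le CN\sqrt{d/B_j}.\tag{22}$$
Put $p=\lceil2q\rceil$. The degrees above $p$ have total norm $O(1)$. So does $\bar f_0$, by (12) and (16). Both have oscillation $O(b)$.

Let $1\le j\le p$, and define
$$\mu_j=\min(1,N/d^j),\qquad\alpha_j(b)=b\,\mu_j\,(\sqrt d\,b)^j.$$
By (22) and (4), $\|\bar U_j\|_{L^2}\le CN\sqrt d/B_j$. Combining this with (17)–(19) gives
$$\|\bar U_j^0\|_{L^2}\lesssim d^{-1/2}\mu_{j-1},\qquad\|\bar U_j^\nu\|_{L^2}\lesssim\mu_j+d^{-1/2}\mu_{j-1}.\tag{23}$$
The second derivatives of $\mathbf k_j$ are bounded by (3). So (16) gives
$$\bar f_j(z',\xi')=\bar U^0_{j,s}(\xi')+(z'-z_s)\cdot\bar U^\nu_{j,s}(\xi')+O\big(|z'-z_s|^2\,|\bar U_j(\xi')|\big).\tag{24}$$

Extend any $U\in V_j$ to a homogeneous harmonic polynomial. Its partial derivatives belong to $V_{j-1}$, and $\mathbb E|\nabla U(\xi)|^2=j(2j+d-2)\|U\|_{L^2}^2$. Hence $\mathbb E\|\nabla^iU(\xi)\|_{\rm HS}^2\le Cd^i\|U\|_{L^2}^2$. For $\sqrt d\,b\ge1$, Taylor's formula gives
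$$\mathbb E_\xi\sup_{|\xi'-\xi|\le Cb}|U(\xi')|\le C'(\sqrt d\,b)^j\,\|U\|_{L^2}.\tag{25}$$

In the ball, $|z'-z_s|+|\xi'-\xi|\le Cb$. Also, $d^{-1/2}\mu_{j-1}(\sqrt d\,b)^j=\alpha_{j-1}(b)$. By (23)–(25), the supremum of $|\bar f_j|$ on the ball is $\tilde O_P(\alpha_{j-1}(b)+\alpha_j(b))$. Finally,
$$\alpha_j(b)\asymp(b\,d^{\rho_j})^{j+1},\qquad\rho_j:=\frac{\min(j,2q-j)}{2j+2}\le\rho(q).\tag{26}$$
So every $\alpha_j(b)$ is $O(d^{-\epsilon})$. ∎

## G. Proof of Theorem 4.3

Since $m_s\to\hat\eta_{s,0}\ne0$, Theorem 4.1 gives the lower bound on the radius. For the upper bound, fix a small $\epsilon>0$. We construct two points $x_\pm$, at distance $O(d^{-\rho(q)+2\epsilon})$ from $x$, such that $f(x_\pm)\to\pm\infty$ in probability.

### G.1. The case $q>1$

Let $Y(\xi)=\sqrt{B_{j_*}}\,Q_{j_*}(w\cdot\xi)$. As a polynomial in $\sqrt d\,w\cdot\xi$, it converges coefficientwise to $h_{j_*}$. The density of $\sqrt d\,w\cdot\xi$ converges to the Gaussian density under a Gaussian envelope. Hence $f^*_{s,j_*}=(\hat\eta_{s,j_*}+o(1))Y$. We claim that, in $L^2$,
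$$\bar U^\nu_{j_*,s}=\mu_{j_*}\big(\beta_sY+o(1)\big)\tag{27}$$
for a vector $\beta_s\in\mathbb R^2$. In the formulas for $\beta_s$, all matrices stand for their limits.

If $j_*=\ell$, the claim is (21), with $\beta_s=-\hat\eta_{s,\ell}\,\Omega_s^{\nu0}/\Omega_s^{00}$. The $\theta$-entry of this vector is $-\gamma_s\hat\eta_{s,\ell}$.

If $j_*=\ell+1$, then $q\ge\ell+3/4$, so $d^{-1/2}$ is polynomially smaller than $\mu_{j_*}$. By (23), $\bar U_{j_*}=o(1)$. Equations (17)–(20) now give (27) with
$$\beta_s=(\ell+1)!\sum_{s'}\pi_{s'}\,\hat\eta_{s',\ell+1}\,(\Xi_{\ell+1})_{ss'}\,(\Omega_{s'}^{-1}e)^\nu.$$
The block $(\Xi_{\ell+1})_{ss}$ is invertible. Moreover,
$$(\Omega_s^{-1}e)^\nu\ne0,\tag{28}$$
since otherwise $e$ would be an eigenvector of $\Omega_s$, contrary to (13).

In both cases, $\beta_s$ is a non-zero linear function of $(\hat\eta_{s',j_*})_{s'}$. The exceptional subspaces of the theorem are the null spaces of these $M$ functions.

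Choose a unit vector $n_s\in\mathbb R^2$ with $n_s\cdot\beta_s>0$. When $j_*=\ell$, we can choose it along $\theta$, which keeps the attack on the unit sphere. Set
$$b=d^{-\rho(q)+\epsilon},\qquad\xi'=\frac{\xi+bw}{|\xi+bw|},\qquad x_\pm=x(z_s\pm d^\epsilon b\,n_s,\ \xi').$$
These points are independent of the training set. By Lemma D.1(b), $(f-\bar f)(x_\pm)=\tilde O_P(1)$. The degree zero and the degrees above $p$ contribute $O(1)$ to $\bar f(x_\pm)$, as in Appendix F.

Put $\alpha_*=\alpha_{j_*}(b)\asymp d^{\epsilon(j_*+1)}$. Since $j_*$ is the largest maximiser, (26) gives $\alpha_j(b)\le Cd^{-\epsilon}\alpha_*$ for all $j\ne j_*$, provided that $\epsilon$ is small. By (23) and (25), every term of (24) is then $\tilde O_P(\alpha_*)$, except for the linear term of degree $j_*$.

For that term, $w\cdot\xi'=(1+o_P(1))b$ and $\sqrt d\,b\to\infty$. So $Y(\xi')=(1+o_P(1))(\sqrt d\,b)^{j_*}/\sqrt{j_*!}$. The error in (27) has entries in $V_{j_*}$, so (25) applies to it. We conclude that
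$$f(x_\pm)=\pm\Big(\frac{n_s\cdot\beta_s}{\sqrt{j_*!}}+o_P(1)\Big)d^\epsilon\alpha_*\to\pm\infty.$$

### G.2. The case $q<1$

By (4) and (12), $D_{x_i}f_{-i}=m_{s_i}e+o(1)$ in $L^2$. Lemma E.1 therefore gives
$$c_i^\nu=(y_i-m_{s_i})(\Omega_{s_i}^{-1}e)^\nu+o(1)\quad\text{in }L^2.$$
The label variance in cluster $s$ tends to $1-\hat\eta_{s,0}^2>0$. Also, (28) holds for $\ell=0$. Hence $\sum_{i:s_i=s}|c_i^\nu|^2\ge cN$ with probability tending to one.

Since $Q_1(t)=t$, equations (16), (17) and (19) give $U_{1,s}^\nu(\xi)=W\xi$ for a $2\times d$ matrix
$$W=\sum_i(\Xi_1)_{ss_i}c_i^\nu\,\xi_i^\top+W',\qquad\|W'\|_{\rm HS}\lesssim1.$$
As $N=o(d)$, the Gram matrix of the $\xi_i$ is $I+o_P(1)$ in operator norm. So $c\sqrt N\le\|W\|_{\rm op}\le C\sqrt N$ with probability tending to one.

At the test point, $\nabla_z\nabla_\xi f_1=W(I-\xi\xi^\top)$ and $|W\xi|=o_P(1)$. By (4), the higher degrees contribute mean square at most $Cd\|f\|^2/B_2=o(1)$ to this mixed derivative. So there are unit vectors $n\in\mathbb R^2$ and $u\perp\xi$ with $\partial_n\partial_uf(x)\ge c\sqrt N$.

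On the other hand, $\nabla_z^2f(x)=O_P(1)$. This follows from (12) and (16) in degree zero, and from (4) in the other degrees.

For a small constant $a>0$, define
$$F_\pm(t)=f\big(x(z_s\pm tn,\ \xi\cos at+u\sin at)\big).$$
By (3),
$$\pm F_\pm''(0)\ge(2ca-Ca^2)\sqrt N-O_P(1),\qquad|F_\pm'''|\le C\sqrt N.$$
By Theorem 3.2, $F_\pm(0)$ and $F_\pm'(0)$ are $\tilde O_P(1)$. At $t=N^{-1/4}d^\epsilon$, Taylor's theorem gives $\pm F_\pm(t)\ge c'd^{2\epsilon}$ with probability tending to one. ∎

## H. Proof of Theorem 4.4

Replace both $J_x$ and $D_x$ by evaluation at $x$, and $\Lambda_j$ by $\Lambda_j^{00}$. Appendices C and D, and the bound (22), then apply to $f=f_{\mathrm{std}}$ with the same proofs.

In Lemma E.1, let $\Pi$ project onto the degrees at least $\ell+1$, so that $\Omega_s$ is a positive scalar. The two terms in (15) are at most $\operatorname{tr}(PT_\ell)$ and $CN/B_{\ell+1}$. Hence (14) and (20) hold in scalar form. Now $\bar U_j=\Lambda_j^{00}\bar v_j$ and $\bar v_{j,s}=N\pi_s(\bar c_s)_j/B_j$, so $(\bar c_s)_j=o(1)$ for $j\le\ell$. By (20), Lemma D.1(a) and (4),
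$$f_{\mathrm{std}}(x)=\sum_{j\le\ell}f^*_{s,j}(\xi)+o(1)\quad\text{in }L^2.\tag{29}$$
This holds for every label distribution.

Suppose that $q<1$. By (3), $f_{\mathrm{std}}$ is $C\sqrt N$-Lipschitz near the sphere, which gives the lower bound on the radius. As in Appendix G.2, the vector $\sum_ik_1(z_s,z_{s_i})c_i\xi_i$ has norm at least $c\sqrt N$ with probability tending to one. It equals $\nabla_\xi f_{\mathrm{std}}(x)$ up to $o_P(1)$. The Hessian is $O(\sqrt N)$, so a step of size $CN^{-1/2}$ changes the sign.

Suppose that $q>1$. By (29), with probability tending to one, both signs of $f_{\mathrm{std}}$ occupy a constant fraction of each cluster. Isoperimetry on the sphere gives $R(f_{\mathrm{std}},x)=O_P(d^{-1/2})$.

For the converse, take $b=d^{-1/2-\epsilon}$. By Lemma D.1(b), the oscillation of $f-\bar f$ on the ball of radius $b$ is $\tilde O_P(\sqrt d\,b)$. The same bound holds for $\bar f$, by (22), $\|\bar U_j\|_{L^2}\lesssim1$ and the derivative bounds preceding (25). By (29), $f_{\mathrm{std}}(x)$ converges in law to a variable with no atom at zero. So its sign is constant on this ball with probability tending to one. ∎
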